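# The Price of Layer-wise $\ell_p$ Certificates for Multi-output Feature-wise Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-constrained networks can approximate every scalar function that obeys a separate sensitivity bound for each feature. We determine what happens with $m$ outputs whose changes are measured in the Euclidean norm. We consider networks of any size that are certified layer by layer in $\ell_p$ norms, with arbitrary 1-Lipschitz blocks, skip connections, and a different exponent in each layer. As the number of features $d$ grows, the factor by which the certified bounds must exceed the true ones tends to exactly the projection constant $\lambda_m\sim\sqrt{2m/\pi}$. Networks that keep the true bounds have worst-case relative error tending to $1-1/\lambda_m$. If no exponent lies strictly between 1 and 2, polynomially many features in $m$ suffice for this loss, so with enough outputs the loss is at least a power of $d$. Conversely, on $[0,1]^d$ with unit bounds, a factor $O((d\log d)^{1/3}\sqrt{\log(d/\epsilon)})$ suffices for accuracy $\epsilon$ and any number of outputs.

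## 1 Introduction

Prior knowledge about a system often limits how fast its response can change with each input. Feature-wise Lipschitz Neural Networks (FLNN) enforce such limits through the norms of their layers, and they approximate every continuous scalar target that respects the limits on a compact product domain (Anonymous, 2027). Many responses, however, are vectors, such as positions, forces and embeddings. The natural requirement is then $\|\partial f/\partial x_i\|_2\le L_i$.

Two simple approaches weaken this requirement. Fitting each of the $m$ outputs separately certifies only $\sqrt m\,L_i$. Using one global Euclidean bound can lose a factor $\sqrt d$ on $d$ features. For global Euclidean bounds, the analogous loss of $\sqrt m$ was recently removed (Goujon, 2026; Murari et al., 2026). One might expect a better activation or a better sequence of norms to remove it for feature-wise bounds too.

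We show that no network certified layer by layer in $\ell_p$ norms can do so. With many features, the best possible factor is

$$\lambda_m:=m\,\mathbb E|\theta_1|,\qquad \theta\text{ uniform on the unit sphere of }\mathbb R^m. \tag{1}$$

Here $\lambda_1=1$, $\lambda_2=4/\pi$, $\lambda_3=3/2$, and $\sqrt{2m/\pi}\le\lambda_m\le\sqrt m$. We also determine the whole trade-off between certified bound and error. Keeping the true bounds costs a worst-case relative error of about 21% for two outputs, 33% for three, and nearly 100% for many.

We then study the dependence on $d$ when there are many outputs. At fixed accuracy and for exponents in $\{1\}\cup[2,\infty]$, the loss lies between a fixed power of $d$ and $O(d^{1/3}\log^{5/6}d)$. The upper bound improves polynomially on the global factor $\sqrt d$.

## 2 Literature Review

Anil et al. (2019) proved scalar universality for GroupSort networks with $\ell_\infty$ hidden layers. Nolte et al. (2023) used $\ell_1$ input geometry for monotone networks, and Anonymous (2027) added feature-specific bounds and uncontrolled features. Other designs constrain layers in $\ell_2$ (Miyato et al., 2018; Wang & Manchester, 2023) or $\ell_1$ (Gouk et al., 2021). All of these fit the model of Section 3. Table 1 compares the approximation results.

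Table 1: Smallest layer-wise $\ell_p$ certificate that permits approximation of all 1-Lipschitz targets in every input dimension.

| Input norm | Output | Certificate | Reference |
|---|---|---|---|
| $\ell_1$ (feature-wise) | scalar | $1$ | Anil et al. (2019); Anonymous (2027) |
| $\ell_2$ (global) | $\ell_2^m$ | $1$ | Goujon (2026); Murari et al. (2026) |
| $\ell_1$ (feature-wise) | $\ell_2^m$ | $\lambda_m$ | Theorems 1 and 2 |

**Nonlinear factorization** The number $\lambda_m$ is the projection constant of Euclidean space (Grünbaum, 1960). Farmer & Johnson (2009) asked whether Grothendieck's theorems for linear maps from $L_1$ or $C(K)$ into Hilbert space extend to Lipschitz maps. Pellegrino & Teixeira (2026) showed that they do not. This is the closest earlier result: scalar Lipschitz functions need not control a Hilbert-valued one. Our lower bound concerns arbitrarily long factorizations through different $\ell_p$ spaces. We know of no earlier bound for this class, and no earlier version with a sharp constant in polynomial dimension.

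**Sources of the techniques** We use graphs of large girth (Margulis, 1982), mod-2 homology covers (Arzhantseva et al., 2012), and quotients of the cube by linear codes (Khot & Naor, 2006). To obtain polynomial dimension, we adapt the power-sum encoding behind recent hardness results for the nearest codeword problem. Song (2026) develops that method, improving a result in a 2026 OpenAI report, and Gao (2026) gives an exposition. Our smoothing step follows Begun (1999), and averaging derivatives to linearize a factorization follows Johnson et al. (2009). The random features in Theorem 3 use Gaussian separation in the manner of Arora et al. (2009).

## 3 Preliminaries

**Feature-wise Lipschitz continuity** Rescaling each feature by its bound reduces positive bounds to $L_i=1$. Let $\mathcal F_{d,m}$ be the set of maps $f:[0,1]^d\to\mathbb R^m$ with $\|f(x+te_i)-f(x)\|_2\le|t|$ whenever both points lie in the cube. Equivalently, $f$ is 1-Lipschitz from $\ell_1$ to $\ell_2$. We write $\|f\|_\infty=\sup_x\|f(x)\|_2$, and $p'$ for the exponent conjugate to $p$. For distributions $\nu,\nu'$, let $\mathcal W(\nu,\nu')$ be the least expected $\ell_1$ distance over their couplings.

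**Certified networks** A *network* has exponents $p_0,\dots,p_k\in[1,\infty]$ with $p_0=1$ and $p_k=2$. It computes

$$z_0=x,\qquad z_l=\sigma_l\Big(\sum_{j<l}W_{lj}z_j\Big),\qquad \hat f(x)=z_k. \tag{2}$$

Each block $\sigma_l$ is any map between finite-dimensional spaces that is 1-Lipschitz from $\ell_{p_l}$ to $\ell_{p_l}$. Biases are absorbed into the blocks. Define

$$C_0=1,\qquad C_l=\sum_{j<l}\|W_{lj}\|_{p_j\to p_l}\,C_j. \tag{3}$$

Then $z_l$ is $C_l$-Lipschitz from $\ell_1$ to $\ell_{p_l}$. The *certificate* $C_k$ therefore bounds the sensitivity to every feature. Without skip connections it is the usual product of matrix norms. A network is *standard* if no exponent lies in $(1,2)$. For each fixed value of its uncontrolled features, an FLNN is a standard network with certificate at most one.

**Problem Setup** For $0<\epsilon\le1/2$, the *price* $\Pi^{\rm all}_\epsilon(d,m)$ is the infimum of all $C$ such that every $f\in\mathcal F_{d,m}$ is within uniform distance $\epsilon$ of a network with certificate at most $C$. The price $\Pi^{\rm std}_\epsilon(d,m)$ is defined using standard networks only. All constants hidden in $O(\cdot)$ and $\lesssim$ are absolute.

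## 4 Methodology

We first give an architecture that attains $\lambda_m$, then prove that it is optimal, and finally consider many outputs. Proofs are in Appendix A.

### 4.1 Multi-output Architecture

Every $y\in\mathbb R^m$ satisfies $y=m\,\mathbb E[\langle\theta,y\rangle\theta]$. Partition the sphere into small sets $S_j$ and choose $\theta_j\in S_j$. Fit a scalar FLNN head $h_j$ to $\langle\theta_j,f\rangle$, and predict

$$\hat f(x)=\frac{C}{\lambda_m}\sum_j h_j(x)\,b_j,\qquad b_j=m\,\mathbb E[\theta\,\mathbf 1_{S_j}(\theta)]. \tag{4}$$

**Theorem 1 (Attainable Trade-off).** *For every $f\in\mathcal F_{d,m}$, $0\le C\le\lambda_m$ and $\epsilon>0$, some standard network of the form (4) has certificate at most $C$ and satisfies*

$$\|\hat f-f\|_\infty\le(1-C/\lambda_m)\|f\|_\infty+\epsilon.$$

### 4.2 Optimality of the Trade-off

The hard target recovers a Euclidean parameter hidden in its input. We construct it with three lemmas. The first encodes a possibly exponential set of moves in polynomially many features, without creating shortcuts.

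**Lemma 1 (Short Encoding of Sums).** *Let $\mathcal A\subseteq\mathbb F_2^n$ be defined by at most $n$ constraints, each involving one to three variables. Let $K\ge1$ and $0<\eta\le1/100$. There are $D\le(nK/\eta)^{O(1)}$, a weighted Hamming norm $|\cdot|$ on $\mathbb F_2^D$ with weights in $(0,1]$, and a map $e:\mathcal A\to\mathbb F_2^D$ such that:*

*(a) $|e(a)|\le1+\eta$ for all $a\in\mathcal A$.*

*(b) If $A\subseteq\mathcal A$ and $z=\sum_{a\in A}e(a)$ satisfies $|z|\le K$, then $\sum_{a\in A}a$ is a sum of at most $|z|/(1-2\eta)$ elements of $\mathcal A$.*

The moves will be the edges of a graph with no short cycles. This lets us extend the target to all inputs with almost no loss.

**Lemma 2 (Extension from a Graph of Large Girth).** *Let $0<\eta\le1/100$, and let $G$ be a finite connected graph of girth greater than $K$. Let $\pi$ map its vertices into $\mathbb R^m$, with $\|\pi(v)\|_2\le\eta^2K/320$ and $\|\pi(v)-\pi(v')\|_2\le1$ on edges. Suppose nonempty finite subsets $X_v$ of a normed space satisfy*

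$$\operatorname{dist}(X_v,X_{v'})\ge\min\{d_G(v,v'),K\}.$$

*Then some $(1+2\eta)$-Lipschitz map from the whole space to $\ell_2^m$ equals $\pi(v)$ on each $X_v$.*

**Lemma 3 (Hidden Euclidean Parameter).** *Let $m,R$ be positive integers and $0<\eta\le1/100$. There are $D\le(mR/\eta)^{O(1)}$, distributions $\nu_u$ on $[0,1]^D$ depending measurably on $u\in\mathbb R^m$, and a $(1+5\eta)$-Lipschitz map $f_0:\ell_1^D\to\ell_2^m$ such that:*

*(a) $\mathcal W(\nu_u,\nu_{u'})\le(1+3\eta)\|u-u'\|_2+2$ for all $u,u'$.*

*(b) If $\|u\|_2\le R$, then $\|f_0(x)-u\|_2\le\eta$ on the support of $\nu_u$.*

Feeding a network many independent samples from $\nu_u$ gives the main result.

**Theorem 2 (Optimality of the Trade-off).** *There is an absolute constant $c_0$ with the following property. Let $m\ge2$, $0<\delta\le1/2$ and $d\ge(m/\delta)^{c_0}$. There are $f\in\mathcal F_{d,m}$ with $\|f\|_\infty\ge\delta^{-2}$ and a random input $X\in[0,1]^d$ such that every standard network with certificate $C$ satisfies*

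$$\mathbb E\|\hat f(X)-f(X)\|_2\ge\big(1-C/\lambda_m-\delta\big)\|f\|_\infty. \tag{5}$$

*If $\log d\ge c_0\,m\delta^{-2}\log(m/\delta)$, then $f$ and $X$ can be chosen so that (5) holds for all networks.*

The proof separates two kinds of layers. When $p_l$ is far from both $1$ and $\infty$, the layer is concentrated and behaves like a function of $u$ alone. When $p_l$ is close to $1$ or $\infty$, its mean transmits only about a $1/\lambda_m$ fraction of a change in $u$, averaged over directions. The input is of the second kind and the output is of the first. Neither estimate deteriorates with depth or width.

### 4.3 Many-output Extension

When $m$ is large compared with $d$, it helps to replace the linear read-out in (4) by a Euclidean Lipschitz network.

**Theorem 3 (A Bound Independent of the Number of Outputs).** *Let $d\ge2$ and $0<\epsilon\le1/2$. Every $f\in\mathcal F_{d,m}$ is within uniform distance $\epsilon$ of a standard network*

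$$\hat f=C\,\Psi\big(n^{-1/2}(h_1,\dots,h_n)\big),\qquad C\lesssim(d\log d)^{1/3}\sqrt{\log(d/\epsilon)}, \tag{6}$$

*with certificate at most $C$. The $h_j$ are scalar FLNNs, and $\Psi$ is a ReLU network whose matrices have spectral norm at most one.*

**Corollary 1 (Growth of the Price).** *For fixed $m$ and $\epsilon$, both prices tend to $\lambda_m$ as $d\to\infty$. There is an absolute $c>0$ such that, for $d\ge16$,*

$$\min\{\sqrt m,\,d^{c}\}\lesssim\Pi^{\rm std}_\epsilon(d,m)\lesssim\min\big\{\sqrt m,\,(d\log d)^{1/3}\sqrt{\log(d/\epsilon)}\big\},$$

$$\min\Big\{\sqrt m,\sqrt{\tfrac{\log d}{\log\log d}}\Big\}\lesssim\Pi^{\rm all}_\epsilon(d,m)\lesssim\min\{\sqrt m,\sqrt{\log d}\}.$$

The last upper bound shows that exponentially many features are necessary in the second part of Theorem 2. It uses an unrestricted $\ell_p$ block with $p$ near one, so it is not a concrete architecture.

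## 5 Conclusion

Scalar universality under feature-wise bounds is the case $\lambda_1=1$ of an exact trade-off. With $m$ Euclidean outputs and sufficiently many features, layer-wise $\ell_p$ certificates lose the factor $\lambda_m$ in the worst case, whatever the blocks and network size. A method that avoids this loss must certify its bounds differently, for example by directly checking the grid values of an interpolant. Our lower bound does not cover general hidden norms or a separate certificate for each feature. The exponent $c$ in Corollary 1 is small, and its optimal value, which is at most $1/3$, remains open.

## A Proofs

### A.1 Results Used

Besides textbook facts, we use three results.

1. Every function in $\mathcal F_{d,1}$ is a uniform limit of FLNNs with unit bounds (Anil et al., 2019; Anonymous, 2027, Theorem 2). Each consists of a matrix of $1\to\infty$ norm at most one, followed by a map that is 1-Lipschitz in $\ell_\infty$. Any number of them, placed side by side, therefore form one layer with $p_1=\infty$ and $C_1\le1$.
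2. ReLU networks with matrices of spectral norm at most one are dense, uniformly on compact sets, in the Euclidean 1-Lipschitz maps (Goujon, 2026).
3. Martingale differences $\xi_j$ in $\ell_p$ satisfy $\mathbb E\|\sum\xi_j\|_p^2\le(p-1)\sum\mathbb E\|\xi_j\|_p^2$ for $2\le p<\infty$ (Pinelis, 1994). For $1\le p\le2$ they satisfy $\mathbb E\|\sum\xi_j\|_p^p\le2\sum\mathbb E\|\xi_j\|_p^p$ (von Bahr & Esseen, 1965, applied to each coordinate).

### A.2 Proofs of Theorems

#### A.2.1 Proof of Theorem 1

*Proof.* The matrix with columns $b_j$ has $\infty\to2$ norm

$$\max_{\|w\|_2=1}\sum_j|\langle w,b_j\rangle|\le m\,\mathbb E|\theta_1|=\lambda_m.$$

Hence (4) has certificate at most $C$. If the sets $S_j$ have diameter at most $\epsilon'$, then $\sum_j\langle\theta_j,f\rangle b_j$ is within $m\epsilon'\|f\|_\infty$ of $f$. Each $\langle\theta_j,f\rangle$ lies in $\mathcal F_{d,1}$, so the heads approximate these functions arbitrarily well. Thus $\hat f$ can be made arbitrarily close to $(C/\lambda_m)f$. □

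#### A.2.2 Proof of Theorem 2

*Proof.* Set

$$\eta=\delta/50,\qquad R=\lceil4m^2/\eta^3\rceil,\qquad P=\lceil3m/\eta^2\rceil,$$

and take $D,\nu_u,f_0$ from Lemma 3. Call an exponent $p$ *moderate* if $\max\{p,p'\}\le P$, and *extreme* otherwise. Let $N=PD^2$ for the first assertion and $N=(2D)^P\ge PD^2$ for the second. For large $c_0$ we have $DN\le d$ in each case. Unused features can be fixed at zero, so assume $d=DN$.

**Step 1. The target** Write $x=(x^1,\dots,x^N)$ with $x^j\in[0,1]^D$, and let $\mu_u=\nu_u^{\otimes N}$. Define $f(x)$ by projecting $\sum_jf_0(x^j)$ onto the Euclidean ball of radius $NR$ and dividing by $1+5\eta$. Then $f\in\mathcal F_{d,m}$ and $\|f\|_\infty\le NR$.

Draw $\theta$ uniformly from the sphere and then $X$ from $\mu_{R\theta}$. By Lemma 3(b), the projected sum is within $N\eta$ of $NR\theta$. Therefore

$$\mathbb E\langle f(X),\theta\rangle\ge(1-6\eta)NR. \tag{7}$$

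In particular, $\|f\|_\infty\ge\delta^{-2}$.

**Step 2. Smoothed means** Let $\Phi$ be $L$-Lipschitz from $\ell_1^d$ into a finite-dimensional normed space. With $g$ standard Gaussian in $\mathbb R^m$ and $\tau=\sqrt m/\eta^2$, put

$$\bar\Phi(u)=\mathbb E_{\mu_u}\Phi,\qquad\tilde\Phi(u)=\mathbb E\,\bar\Phi(u+\tau g).$$

Couple the $N$ samples separately. Lemma 3(a) gives

$$\|\bar\Phi(u)-\bar\Phi(u')\|\le NL\big((1+3\eta)\|u-u'\|_2+2\big), \tag{8}$$

and the smooth map $\tilde\Phi$ inherits this bound. The root mean square of $\|\bar\Phi(u+\tau g)-\bar\Phi(u)\|$ is thus at most $4NL\tau\sqrt m$. Hence

$$\|\tilde\Phi(u)-\bar\Phi(u)\|\le4NLm/\eta^2\le(\eta/m)NRL. \tag{9}$$

For a unit vector $w$, differentiating the Gaussian density gives

$$\partial_w^2\tilde\Phi(u)=\tau^{-2}\,\mathbb E\big[(\langle g,w\rangle^2-1)(\bar\Phi(u+\tau g)-\bar\Phi(u))\big].$$

By Cauchy–Schwarz this has norm at most $6NL\sqrt m/\tau=6\eta^2NL$. Taylor's formula with step $w/\eta$, together with (8), now yields

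$$\|\partial_w\tilde\Phi(u)\|\le NL(1+3\eta+2\eta)+3\eta NL=(1+8\eta)NL. \tag{10}$$

**Step 3. Moderate exponents** Suppose $\Phi$ takes values in $\ell_p$ with $p$ moderate. Reveal $x^1,\dots,x^N$ in order. The resulting martingale differences of $\Phi$ have norm at most $LD$.

By A.1, $\mathbb E_{\mu_u}\|\Phi-\bar\Phi(u)\|_p$ is at most $LD\sqrt{PN}$ if $p\ge2$, and at most $2LDN^{1-1/P}$ if $p<2$. The latter case does not occur in standard networks. By the choice of $N$, the relevant bound is at most $NL\le(\eta/m)NRL$. With (9),

$$\mathbb E_{\mu_u}\|\Phi-\tilde\Phi(u)\|_p\le(2\eta/m)NRL. \tag{11}$$

**Step 4. Extreme exponents** Let $A:\ell_2^m\to\ell_p^n$ and $B:\ell_p^n\to\ell_2^m$ be linear, with $p$ extreme. We claim

$$\operatorname{tr}(BA)\le\frac{m}{(1-\eta)^2\lambda_m}\|A\|\|B\|. \tag{12}$$

Let $a_i$ be the rows of $A$ and $b_i$ the columns of $B$. Put $\gamma_p=(\mathbb E|\theta_1|^p)^{1/p}$ and $\gamma_\infty=1$. For finite $p$, rotation invariance gives $\mathbb E\|A\theta\|_p^p=\gamma_p^p\sum_i\|a_i\|_2^p$. So the sequence $(\|a_i\|_2)_i$ has $\ell_p$ norm at most $\|A\|/\gamma_p$, which also holds for $p=\infty$. The same argument applies to $B^\top$ and $p'$. By Hölder's inequality,

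$$\operatorname{tr}(BA)=\sum_i\langle a_i,b_i\rangle\le\frac{\|A\|\|B\|}{\gamma_p\gamma_{p'}}\le\frac{\|A\|\|B\|}{\gamma_P\gamma_1}.$$

Here $\gamma_1=\lambda_m/m$. The sphere has an $\eta$-net with at most $(3/\eta)^m$ points, so $\Pr(\theta_1\ge1-\eta)\ge(\eta/3)^m$. Thus $\gamma_P\ge(1-\eta)(\eta/3)^{m/P}\ge(1-\eta)^2$, proving (12).

**Step 5. A deterministic copy of the network** Fix a network with certificate $C$. We may assume $C\le\lambda_m$, since otherwise (5) is trivial. We may also assume that the blocks are smooth: mollification keeps them 1-Lipschitz and changes $\hat f$ by an arbitrarily small uniform amount. Define smooth functions of $u$ by

$$y_l=\tilde z_l\quad\text{if $p_l$ is extreme},\qquad y_l=\sigma_l\Big(\sum_{j<l}W_{lj}y_j\Big)\quad\text{if $p_l$ is moderate}.$$

Layer $0$ is extreme and layer $k$ is moderate.

First, every moderate layer satisfies

$$\mathbb E_{\mu_u}\|z_l-y_l(u)\|_{p_l}\le(2\eta/m)NR\,C_l. \tag{13}$$

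Indeed, the left side is at most $\sum_{j<l}\mathbb E\|W_{lj}(z_j-y_j(u))\|_{p_l}$. Each summand is at most $(2\eta/m)NR\|W_{lj}\|C_j$. For moderate $j$ this follows by induction. For extreme $j$ it is (11) applied to the $\ell_{p_l}$-valued map $\Phi=W_{lj}z_j$, for which $\tilde\Phi=W_{lj}y_j$. Summing and using (3) proves (13).

Second, writing $J$ for the Jacobian, every layer and every linear $B:\ell_{p_l}\to\ell_2^m$ satisfy

$$\operatorname{tr}\big(B\,Jy_l(u)\big)\le\frac{(1+8\eta)\,mN}{(1-\eta)^2\lambda_m}\,\|B\|\,C_l. \tag{14}$$

For extreme $l$ this follows from (10) and (12). For moderate $l$, the chain rule expresses the trace as $\sum_{j<l}\operatorname{tr}\big((B\,J\sigma_l\,W_{lj})Jy_j\big)$. Since $\|B\,J\sigma_l\,W_{lj}\|\le\|B\|\|W_{lj}\|$, induction and (3) apply again.

**Step 6. The error** By the divergence theorem, $\mathbb E\langle y_k(R\theta),\theta\rangle$ is $R/m$ times the average of $\operatorname{tr}Jy_k$ over the ball of radius $R$. Apply (14) with $B=I$, then (13) and $\lambda_m\le m$:

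$$\mathbb E\langle\hat f(X),\theta\rangle\le\Big(\frac{1+8\eta}{(1-\eta)^2}+2\eta\Big)\frac{NRC}{\lambda_m}\le(1+13\eta)\frac{NRC}{\lambda_m}.$$

Subtracting from (7) gives $\mathbb E\|\hat f(X)-f(X)\|_2\ge(1-C/\lambda_m-19\eta)NR$. Since $19\eta\le\delta$ and $\|f\|_\infty\le NR$, this proves (5). □

#### A.2.3 Proof of Theorem 3

*Proof.* Extend $f$ to $\mathbb R^d$ by clipping each coordinate to $[0,1]$.

**Step 1. Oscillation on a grid** Fix a scale $\Delta>0$ and a small absolute constant $c_1$, chosen below. Consider the grid of spacing $c_1\Delta/d$, and set

$$t=\big\lfloor(d^2/\log(2d+1))^{1/3}\big\rfloor\ge1,\qquad\rho=c_1\Delta t/d\gtrsim\Delta/(d\log d)^{1/3}.$$

Round $x$ to a random grid point $\hat x$, moving each coordinate independently to an adjacent grid value without bias. Then $\|\hat x-x\|_1\le c_1\Delta$. For an independent standard Gaussian $g$, let $M(x)$ be the maximum of $|\langle g,f(z)-f(x)\rangle|$ over grid points $z$ with $\|z-\hat x\|_1\le\rho$. There are at most $(2d+1)^t$ such points. The Gaussian maximal inequality gives

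$$\mathbb EM(x)\le c_1\Delta+2\rho\sqrt{t\log(2d+1)}\le3c_1\Delta.$$

Thus $\Pr(M(x)\ge\Delta/2)\le6c_1$.

**Step 2. A random head** Let $\Gamma$ be a uniformly random translate of $6\Delta\mathbb Z$. Let $Z$ be the set of grid points $z$ for which $\langle g,f(z)\rangle$ is within $\Delta$ of $\Gamma$. Put $\psi(z)=\min\{\rho,\operatorname{dist}_{\ell_1}(z,Z)\}$ and $h(x)=\mathbb E_{\hat x}\psi(\hat x)$. This is the multilinear interpolant of a 1-Lipschitz grid function, so $h\in\mathcal F_{d,1}$.

Suppose $\Delta\le\|f(x)-f(x')\|_2\le2\Delta$. With probability at least an absolute $c_2>0$, the number $\langle g,f(x)\rangle$ is within $\Delta/2$ of $\Gamma$, and $|\langle g,f(x)-f(x')\rangle|\in[2\Delta,4\Delta]$. On this event, $M(x)<\Delta/2$ implies $\psi(\hat x)=0$, and $M(x')<\Delta/2$ implies $\psi(\hat x')=\rho$. Choosing $c_1=c_2/24$ gives

$$\mathbb E|h(x)-h(x')|\ge\rho(c_2-12c_1)=c_2\rho/2.$$

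**Step 3. The read-out** Choose $\Delta$ uniformly among the $O(\log(d/\epsilon))$ numbers $2^j\epsilon/4\le d$ with $j\ge0$. Whenever $x,x'\in[0,1]^d$ and $\|f(x)-f(x')\|_2\ge\epsilon/4$, we obtain

$$\mathbb E|h(x)-h(x')|^2\gtrsim\frac{\|f(x)-f(x')\|_2^2}{(d\log d)^{2/3}\log(d/\epsilon)}.$$

The functions $|h(x)-h(x')|^2$ are uniformly bounded and equicontinuous on a compact set, so the law of large numbers holds uniformly. Some finite sample therefore gives a map $\Phi=n^{-1/2}(h_1,\dots,h_n)$ with

$$\|f(x)-f(x')\|_2\le\max\{\epsilon/4,\;C\|\Phi(x)-\Phi(x')\|_2\}$$

on the cube, where $C$ is as in (6).

Choose a maximal set of inputs whose images under $\Phi$ are at least $\epsilon/(4C)$ apart. On this set, $\Phi(x)\mapsto f(x)/C$ is 1-Lipschitz. Kirszbraun's theorem extends it to a 1-Lipschitz map $\Psi$ on $\mathbb R^n$. Maximality gives $\|C\Psi\circ\Phi-f\|_\infty\le\epsilon/2$. Finally, approximate the heads and $\Psi$ as in A.1. Since $\|n^{-1/2}I\|_{\infty\to2}=1$, the certificate is at most $C$. □

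### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma 1

*Proof.* **Step 1. The encoding** Let $H=\lceil10nK/\eta^2\rceil$, and let $q$ be the least power of two with $q\ge2000n^4H^5/\eta$. Fix distinct $\alpha_1,\dots,\alpha_n\in\mathbb F_q$. For $a\in\mathcal A$, let $Q_a\in\mathbb F_q[T]$ be the polynomial of degree less than $n$ with $Q_a(\alpha_i)=a_i$.

We use three kinds of partial assignments $\beta$: the empty one, the assignments $i\mapsto0$ and $i\mapsto1$, and the satisfying assignments of each constraint. At most $10n$ are nonempty. Coordinates are indexed by $(\beta,t,w)$ with $t,w\in\mathbb F_q$, and

$$e(a)_{\beta,t,w}=1\iff a\text{ extends }\beta\text{ and }Q_a(t)=w.$$

Give weight $1/q$ to the coordinates with $\beta=\emptyset$ and weight $\eta/(10nq)$ to the others. This proves (a), with $D\le(10n+1)q^2$.

Now take $A$ and $z$ as in (b), and put $Z_\beta(t)=\{w:z_{\beta,t,w}=1\}$. By Markov's inequality, all but $\eta q$ values of $t$ satisfy $|Z_\beta(t)|\le H$ for every nonempty $\beta$.

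**Step 2. Conflicting assignments rarely meet** Suppose $\beta_i=0$ and $\beta'_i=1$. Fix $1\le h,h'\le H$, and let $E$ be the set of $t$ with $|Z_\beta(t)|=h$ and $|Z_{\beta'}(t)|=h'$. We claim that $Z_\beta(t)$ and $Z_{\beta'}(t)$ intersect for at most $20n^2H^3$ values $t\in E$. We may assume $E\ne\emptyset$.

For $g\in\mathbb F_q[Y]$, let $\Lambda(g)\in\mathbb F_q[T]$ be the sum of $g(Q_a(T))$ over those $a\in A$ that extend $\beta$. Define $\Lambda'$ from $\beta'$ in the same way. Then $\deg\Lambda(g)\le n\deg g$, and in characteristic two

$$\Lambda(g)(t)=\sum_{w\in Z_\beta(t)}g(w). \tag{15}$$

Consider the matrices $V=(\Lambda(Y^{j+k}))_{0\le j,k<h}$ and $V'=(\Lambda'(Y^{j+k}))_{0\le j,k<h'}$. At any $t\in E$, their determinants are squares of nonzero Vandermonde determinants. So $\det V\det V'$ is a nonzero polynomial of degree at most $2nH^2$.

Let $B$ be a power of two with $2nH^2<B\le4nH^2$. List the $h+h'$ polynomials

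$$(1+Y^B)Y^j\quad(0\le j<h),\qquad Y^BY^j\quad(0\le j<h')$$

as $g_1,g_2,\dots$, and set $M=\big((\Lambda+\Lambda')(g_jg_k)\big)_{j,k}$. Its entries have degree at most $10n^2H^2$, so $\deg\det M\le20n^2H^3$.

Since $B$ is a power of two, $Q_a^B-a_i=(Q_a-a_i)^B$ is divisible by $(T-\alpha_i)^B$. Modulo $(T-\alpha_i)^B$, we may therefore replace $Y^B$ by $0$ inside $\Lambda$ and by $1$ inside $\Lambda'$. Thus $M$ is congruent to the block diagonal matrix with blocks $V$ and $V'$. As $\det V\det V'$ is nonzero of degree less than $B$, the polynomial $\det M$ is nonzero.

If $Z_\beta(t)$ and $Z_{\beta'}(t)$ intersect at some $t\in E$, their common terms cancel by (15). Then $M(t)$ is a sum of fewer than $h+h'$ matrices of rank at most one, so $t$ is a root of $\det M$. This proves the claim.

**Step 3. Decoding** Sum the claim over at most $100n^2$ pairs $(\beta,\beta')$ and $H^2$ pairs $(h,h')$. This excludes at most $\eta q$ further values of $t$. For each remaining $t$, conflicting assignments have disjoint sets $Z_\beta(t)$. Since $\sum_t|Z_\emptyset(t)|\le q|z|$, some remaining $t$ has $|Z_\emptyset(t)|\le|z|/(1-2\eta)$. Fix it and drop it from the notation.

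For each $i$, the set $Z_\emptyset$ is the symmetric difference, hence the disjoint union, of $Z_{i\mapsto0}$ and $Z_{i\mapsto1}$. For $w\in Z_\emptyset$, define $a^w\in\mathbb F_2^n$ by $w\in Z_{i\mapsto a^w_i}$.

For each constraint, $Z_\emptyset$ is also the symmetric difference of the sets $Z_\beta$ over its satisfying assignments. So $w$ lies in one such $Z_\beta$, and disjointness forces $a^w$ to extend $\beta$. Hence $a^w\in\mathcal A$. Finally, modulo two,

$$\sum_{w\in Z_\emptyset}a^w_i=|Z_{i\mapsto1}|=\sum_{a\in A}a_i$$

for every $i$. This proves (b). □

#### A.3.2 Proof of Lemma 2

*Proof.* Regard the edges of $G$ as unit intervals, and extend $\pi$ linearly along them. Put $\kappa=K/20$, $a_v(x)=\operatorname{dist}(x,X_v)$ and $a(x)=\min_va_v(x)$. For $x$ in the open set $\Omega=\{a<\eta\kappa/8\}$ and $y\in G$, define

$$\varphi_x(y)=\max_{v:\,a_v(x)\le\kappa}\big[d_G(y,v)-(1+\eta)a_v(x)\big].$$

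Let $v_0$ attain $a(x)$. If $a_v(x)\le2\kappa$, the hypothesis gives $d_G(v,v_0)\le a_v(x)+a(x)$. Hence

$$d_G(y,v)-(1+\eta)a_v(x)\le d_G(y,v_0)+a(x)-\eta a_v(x). \tag{16}$$

When $\kappa/2\le a_v(x)\le2\kappa$, this is smaller than the term of $v_0$. Such vertices can be added to or removed from the maximum without effect. If $x,x'\in\Omega$ and $\|x-x'\|\le\kappa/2$, both maxima can therefore be taken over one vertex set, which gives

$$\sup_y|\varphi_x(y)-\varphi_{x'}(y)|\le(1+\eta)\|x-x'\|. \tag{17}$$

By (16), $\varphi_x(v_0)\le a(x)$. Also $\varphi_x(y)\ge d_G(y,v_0)-(1+\eta)a(x)$. So every minimizer $y(x)$ of $\varphi_x$ lies within $3a(x)$ of $v_0$.

The ball of radius $2\kappa$ around $v_0$ contains all vertices in the maximum. By the girth assumption it is a tree whose distances agree with $d_G$. Along a geodesic in this tree starting at $y(x)$, each term of $\varphi_x$ is convex with slopes $\pm1$. By minimality, some term attaining the maximum at $y(x)$ starts with slope $+1$, and it keeps that slope. Throughout the ball, therefore,

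$$\varphi_x(y)\ge\varphi_x(y(x))+d_G(y,y(x)). \tag{18}$$

In particular, the minimizer is unique, and $y(x)=v$ for $x\in X_v$.

For $x,x'$ as in (17), the point $y(x')$ is within $\kappa/2+a(x)+4a(x')\le\kappa$ of $v_0$, and the symmetric statement also holds. Adding (18) for $x$ and for $x'$, and using (17), gives

$$d_G(y(x),y(x'))\le(1+\eta)\|x-x'\|.$$

Define the extension as $\big(1-16a(x)/(\eta\kappa)\big)_+\,\pi(y(x))$ on $\Omega$, and as zero elsewhere. It vanishes where $a\ge\eta\kappa/16$. Near every point its Lipschitz constant is at most $1+\eta+16\max_v\|\pi(v)\|_2/(\eta\kappa)\le1+2\eta$. On a normed space this local bound is global. □

#### A.3.3 Proof of Lemma 3

*Proof.* Set $r=\lceil\sqrt m/\eta\rceil$ and $K=\lceil320R\sqrt m/\eta^2\rceil$. Let $U=r^{-1}\mathbb Z^m\cap[-R,R]^m$, and let $S$ be the set of nonzero $s\in r^{-1}\mathbb Z^m$ with $\|s\|_2\le1$.

**Step 1. A graph over $U$** Reading its coordinates as digits, assign each $s\in S$ a distinct positive integer $j\le J:=(2r+1)^m$. Put

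$$g_s=\begin{pmatrix}1&2\\0&1\end{pmatrix}^{j}\begin{pmatrix}1&0\\2&1\end{pmatrix}\begin{pmatrix}1&2\\0&1\end{pmatrix}^{-j}=\begin{pmatrix}1+4j&-8j^2\\2&1-4j\end{pmatrix}.$$

The two triangular matrices generate a free group by Sanov's theorem, so no nonempty reduced word in the $g_s$ equals the identity. A word of length at most $K$ has entries of absolute value at most $(13J^2)^K$. Such a reduced word is therefore not the identity modulo $M=(13J^2)^K+2$.

Form a graph on $U\times\mathrm{SL}_2(\mathbb Z/M\mathbb Z)$ by joining $(u,\gamma)$ to $(u+s,\gamma g_s)$ whenever $s\in S$ and $u+s\in U$. A cycle spells a reduced word, so the girth exceeds $K$. Let $G$ be the component of a fixed vertex $o$, and let $\pi(u,\gamma)=u$ on $G$. The edges labelled $s$ match $\pi^{-1}(u)$ bijectively to $\pi^{-1}(u+s)$. In particular, $\pi$ is onto $U$.

**Step 2. Encoding the graph** View vertex names as elements of a field of characteristic two, and put $b(v)=(1,v,\dots,v^{2K+1})$. Any $2K+2$ distinct labels are linearly independent.

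An edge of the full graph is named by a triple $(u,\gamma,s)$. A Boolean circuit of size $(mR/\eta)^{O(1)}$ with two-input gates checks this name and computes $b(v)+b(v')$ for its endpoints. Let $\mathcal A$ consist of the valid names together with all gate values. It is defined by one constraint per gate and one acceptance constraint, and its elements correspond to edges. Apply Lemma 1.

For $v\in G$, let $X_v$ be the set of sums $\sum_{a\in A}e(a)$ over edge sets $A$ with mod-2 boundary $v+o$. Multiplying each bit by its weight places $X_v$ in $[0,1]^D$ and turns $|\cdot|$ into $\ell_1$ distance. If an edge $a$ joins $v$ and $v'$, adding $e(a)$ is a bijection $X_v\to X_{v'}$ that moves each point by at most $1+\eta$.

Suppose $x\in X_v$ and $x'\in X_{v'}$ satisfy $\|x-x'\|_1<(1-2\eta)K$. Their mod-2 difference encodes an edge set with boundary $v+v'$. By Lemma 1(b), some list of at most $\|x-x'\|_1/(1-2\eta)<K$ edges has endpoint labels summing to $b(v)+b(v')$. Independence of the labels shows that this list has boundary $v+v'$. It therefore contains a path from $v$ to $v'$. Hence

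$$\operatorname{dist}_{\ell_1}(X_v,X_{v'})\ge(1-2\eta)\min\{d_G(v,v'),K\}.$$

Apply Lemma 2 with the norm $\|\cdot\|_1/(1-2\eta)$. We obtain $f_0$ with $f_0=\pi(v)$ on $X_v$ and Lipschitz constant at most $(1+2\eta)/(1-2\eta)\le1+5\eta$.

**Step 3. The distributions** For $u\in U$, sample $\nu_u$ by choosing $v$ uniformly in $\pi^{-1}(u)$ and then a uniform point of $X_v$. The bijections above give $\mathcal W(\nu_u,\nu_{u+s})\le1+\eta$.

Given $u,u'\in U$, divide the segment between them into pieces of length at most $1-\eta$, and round the division points to $U$. Rounding moves a point by at most $\eta/2$, so each step lies in $S\cup\{0\}$. Thus

$$\mathcal W(\nu_u,\nu_{u'})\le(1+\eta)\Big(\frac{\|u-u'\|_2}{1-\eta}+1\Big).$$

For general $u\in\mathbb R^m$, define $\nu_u$ by clipping $u$ to $[-R,R]^m$ and rounding to $U$. This increases distances by at most $\eta$, which gives (a). It moves a point with $\|u\|_2\le R$ by at most $\eta/2$, which gives (b). □

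### A.4 Proof of Corollary 1

*Proof.* Theorem 1 bounds both prices by $\lambda_m$. For $m\ge2$ and large $d$, Theorem 2 shows that certificate $(1-2\delta)\lambda_m$ leaves error at least $1/\delta>\epsilon$. The target $(\sum_ix_i)e_1$ shows that both prices are always at least $1-1/d$, which covers $m=1$. This proves the limit.

For the lower bounds, take $\delta=1/4$ and the largest $m'\le m$ satisfying the relevant condition on $d$ in Theorem 2. If $m'\ge2$, embed that target in $\mathbb R^m$. Projecting a network's output onto $\mathbb R^{m'}$ increases neither its certificate nor its error, so the price is at least $\lambda_{m'}/2$. Here $m'\gtrsim\min\{m,d^{1/c_0}\}$ for standard networks, and $m'\gtrsim\min\{m,\log d/\log\log d\}$ for all networks. If no such $m'\ge2$ exists, the claimed bounds follow from $1-1/d$.

Theorems 1 and 3 give the upper bound for standard networks. For the remaining bound, choose $p$ with $p'=2+\log d$, so that $\|x\|_1\le3\|x\|_p$ on $\mathbb R^d$. Define

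$$Ey=\big(2^{-m/p}\langle s,y\rangle\big)_{s\in\{\pm1\}^m},\qquad Bz=2^{-m/p'}\sum_sz_s\,s.$$

Then $BE=I$ and $\|E\|_{2\to p}\le1$. Khintchine's inequality gives $\|B\|_{p\to2}=\|B^\top\|_{2\to p'}\le\sqrt{p'}$.

Extend $f$ by clipping. The block $\sigma=Ef/3$ is 1-Lipschitz in $\ell_p$, and the identity has $1\to p$ norm one. Thus $f=3B\sigma$ is itself a network, with certificate at most $3\sqrt{2+\log d}$. □
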